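# The Exact Accuracy of the Truncation Method for 4-Block Discrete-Time Mixed $\mathcal H_2/\mathcal H_\infty$ Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sznaier and Rotstein approximate the mixed $\mathcal H_2/\mathcal H_\infty$ problem by imposing the norm bound on a circle of radius $\delta<1$, minimizing the energy of the first $N$ impulse response coefficients, and appending a feasible tail. We determine how accurate this method can be. Our results cover every regular, strictly feasible MIMO 4-block problem whose constraint is binding but is slack at the optimum on a set of frequencies of positive measure.

If the truncated problem is solved exactly, the least excess cost over all $\delta$ and all tails is of order $\log N/N$, and $\delta=N^{-1/(2N)}$ attains it up to a factor $1+o(1)$. For all horizons beyond a plant-dependent threshold, a small excess $\epsilon$ forces controller order at least $c\,\epsilon^{-1}\log(1/\epsilon)$. The limit on accuracy comes from an echo at lag $N(1+o(1))$, which appears when $\delta$ is too close to 1 and which no tail can remove. For a scalar $\mathcal H_\infty$ channel we find the limiting cost of this echo in closed form.

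## 1. Introduction

Mixed $\mathcal H_2/\mathcal H_\infty$ control asks for the best nominal rejection of noise that is compatible with a prescribed robustness margin. Much of the literature replaces the $\mathcal H_2$ cost by an upper bound [1], [3]. The true problem is harder, because its solution is in general not rational [6].

A convergent method for the true problem was given by Sznaier for SISO systems [12] and by Sznaier and Rotstein for 4-block systems [13], using the extension theorem of [7]. A finite convex program selects the first $N$ coefficients of the Youla parameter, and an $\mathcal H_\infty$ problem supplies the rest. The convex program ignores the cost of this tail. To keep that cost small, the norm bound is moved to a circle of radius $\delta<1$, which biases the optimum.

Convergent approximation schemes were developed further in [8] and [10]. More recently, [5] characterized the optimal full-information controller in the frequency domain. We know of no lower bound for the true cost of the truncation designs. In particular, the tail estimate in [13] is a worst-case Cauchy estimate, and a MIMO tail may have many free parameters. One might therefore hope that a better tail, or a value of $\delta$ much closer to 1, would give far better accuracy.

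We show that this is not so under assumptions A1–A4 below: regularity, strict feasibility, a binding constraint, and a slack set of positive measure. Let $\sigma$ be the largest singular value of the optimal $\mathcal H_\infty$ channel, as a function of frequency.

- If $N\to\infty$ and $(1-\delta)\delta^{-2N}\to0$, every design has an echo near lag $N$. Before damping by $\delta$, its energy is asymptotically at least the mean of $(1-\sigma^2)^2$ (Theorem 1).
- If the $\mathcal H_\infty$ channel is scalar and $\delta^N\to e^{-\tau}$, the excess cost tends to a weighted mean of $(1-\sigma^2)^2/(e^{2\tau}-\sigma^2)$ (Theorem 2).
- The best accuracy at horizon $N$ is of order $\log N/N$ (Theorem 3). For an error of the order of the bias, the horizon prescribed in [13] can asymptotically be divided by three, and by no larger factor (Remark 1).

These bounds hold for each such plant. They are limits of the truncation method, not of all controllers (Remark 2).

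Several of our tools are borrowed. The all-pass property of extremal functions is classical [2, Ch. IV]. We use Sarason's factorization theorem [9], Landau's method of counting concentrated functions [4], Simon's comparison of Christoffel–Darboux kernels with zeros [11], and a variation bound for rational functions that goes back to Dolzhenko.

## 2. Preliminaries

### 2.1. Notation

The variable $z$ denotes the unit delay, so it is the reciprocal of the variable in [13]. Thus $\mathcal H_p$ is the Hardy space of the unit disk; standard facts about these spaces can be found in [2]. Integrals are over the unit circle, with normalized Lebesgue measure $m$ unless another measure is shown.

For a matrix, $\|\cdot\|$, $|\cdot|$ and $|\cdot|_1$ are the operator, Frobenius and trace norms, and $X^+$ is the pseudoinverse. We set $\|X\|_2^2=\int|X|^2$ and $\|X\|_\infty=\operatorname{ess\,sup}\|X\|$. The Fourier coefficient of $X$ at lag $k$ is $X_k$.

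The projection onto lags $0,\dots,n-1$ is $P_n$, and $\mathcal P_n$ is the space of scalar polynomials of degree less than $n$. We write $[X]_n$ for the Toeplitz operator $x\mapsto P_n(XP_nx)$, and $n'=n-\lceil\sqrt n\rceil$. Positive constants $c,C$ may change from line to line and depend only on the plant, unless stated otherwise.

A sequence of operators indexed by $N$ is *negligible* if its squared Hilbert–Schmidt norm is $o(N)$. For each $\epsilon>0$, such an operator has norm at most $\epsilon$ on a subspace of codimension $o(N)$. We use two examples.

- The operator $[X]_M$ is negligible if $M=O(N)$, $X\in\mathcal H_2$ and $\|P_MX\|_2\to0$.
- The operator $(I-P)aP$ is negligible if $a\in\mathcal L_\infty$ is fixed and $P$ projects onto an interval of $O(N)$ lags. Indeed, its squared norm is at most $\sum_k\min(|k|,O(N))|a_k|^2$.

### 2.2. Problem Transformation

The Youla parametrization gives the two closed-loop maps as
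$$T(Q)=T_{11}+T_{12}QT_{21},\qquad V(Q)=V_{11}+V_{12}QV_{21},$$
with stable real rational data of arbitrary dimensions.

**Problem 1** *(Mixed problem.)* Minimize $J(Q)=\|V(Q)\|_2^2$ over $Q\in\mathcal H_\infty$, subject to $\|T(Q)\|_\infty\le1$.

We assume:

**A1.** On the circle, $T_{12},V_{12}$ have full column rank and $T_{21},V_{21}$ have full row rank.

**A2.** Some stable real rational $Q$ has $\|T(Q)\|_\infty<1$.

After shifting $Q$ by a polynomial, we may suppose that $\|T_{11}\|_\infty<1$. By weak compactness and strict convexity, Problem 1 has a unique solution $Q^o$. Write $T^o,V^o,J^o$ for the corresponding quantities, and put $\sigma=\|T^o\|$ on the circle. We also assume:

**A3.** Some $Q_*\in\mathcal H_\infty$ has $J(Q_*)<J^o$.

**A4.** The slack set $E=\{\sigma<1\}$ has positive measure.

Assumptions A1–A4 are in force throughout. The *excess cost* is $e(Q)=J(Q)-J^o$. Since $J^o>0$, using $\mathcal H_2$ norms instead of their squares would not change any rate below.

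Put $\delta=e^{-s}$ and $\tilde X(z)=X(e^sz)$. Call $Q$ *$s$-feasible* if it is bounded and analytic in $|z|<e^s$ and $\|T(Q)\|\le1$ there. Let $J_s$ be the least cost of such a $Q$, attained at $Q_s$.

We restrict $s$ to a small interval $[0,s_0]$ on which the rescaled data are stable, satisfy A1, and obey $\|\tilde T_{11}\|_\infty\le\gamma_0<1$. Every $s$-feasible $Q$ then satisfies $\|\tilde Q\|_\infty\le C$. By Lemma 1(b), larger $s$ would give an excess cost bounded away from zero.

**Problem 2** *(Truncated problem.)* Find $J_{N,s}=\min\|P_NV(Q)\|_2^2$ over all $s$-feasible $Q$.

Any minimizer is called an *$(N,s)$-design*. The controller of [13, Theorem 2] is such a design, and so is every other feasible completion of its first $N$ coefficients. We allow complex coefficients; by conjugation symmetry and convexity, real minimizers remain minimizers. When $Q$ is understood, we write $T,V$ for $T(Q),V(Q)$.

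## 3. Problem Solution

The argument has four stages: i) we estimate the bias and show that the head of a design converges (Lemmas 1 and 2); ii) we obtain polynomial singular vectors from a Lagrange multiplier (Lemmas 3 and 4); iii) we show that these vectors are not exponentially small on the slack set (Lemmas 5 and 6); and iv) we deduce the echo and its cost (Theorems 1–3).

### 3.1. The Head of a Design

**Lemma 1.**

(a) *Every feasible $Q$ satisfies $\|V-V^o\|_2^2\le e(Q)$.*

(b) *For $0\le r\le s\le s_0$, we have $0\le J_s-J_r\le C(s-r)$ and $J_s-J^o\ge cs$.*

(c) *Every feasible $Q$ satisfies $\|P_NV\|_2^2\ge J^o-C/N$. In particular, $\|(I-P_N)V^o\|_2^2\le C/N$.*

(d) *Every $(N,s)$-design satisfies*
$$e(Q)\le J_s-J^o+Ce^{-2sN},\qquad \|P_N(V-V^o)\|_2^2\le C(s+1/N).$$

*Proof.* Part (a) holds because $V^o$ is the element of least norm in a convex set. Below we use that a constraint violation of size $\epsilon$ can be removed by multiplying $Q$ by $1-\epsilon/(1+\epsilon-\gamma_0)$.

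For (b), replace $Q_r(z)$ by $Q_r(e^{r-s}z)$. The new closed-loop maps differ from the dilates of the old ones by $O(s-r)$, uniformly on $|z|<e^s$. This dilation does not increase the $\mathcal H_2$ norm. Removing the violation gives the first assertion.

By (a), it follows that $T(Q_s)(0)\to T^o(0)$ as $s\to0$. Moreover, $\|T^o(0)\|\le\int\sigma<1$. Apply Harnack's inequality in $|z|<e^s$ to $1-\operatorname{Re}\,y^*T(Q_s)x$, for unit vectors $x,y$. It gives $\|T(Q_s)\|_\infty\le1-cs$ for small $s$. Hence $(1-t)Q_s+tQ_*$ is feasible for some $t\ge cs$, and convexity gives
$$J^o\le J_s-t\,(J^o-J(Q_*)).$$
Monotonicity extends the resulting bound to all $s\le s_0$.

For (c), let $\chi_N\ge0$ be a Jackson kernel. This is a trigonometric polynomial of degree less than $N$, with $\int\chi_N=1$ and $\int|\arg z|\,\chi_N\le C/N$. Since the data are Lipschitz and $Q$ is bounded,
$$T(\chi_N*Q)=\chi_N*T+O(1/N),\qquad V(\chi_N*Q)=\chi_N*V+O(1/N)$$
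uniformly. Also $\|\chi_N*V\|_2\le\|P_NV\|_2$. Removing the violation produces a feasible polynomial of cost at most $\|P_NV\|_2^2+C/N$.

For (d), Parseval's identity gives $\|(I-P_N)V\|_2^2\le e^{-2sN}\|\tilde V\|_2^2$. Since $J_{N,s}\le J_s$, the first bound follows. The least-norm property of $P_NV$ gives
$$\|P_N(V-V(Q_s))\|_2^2\le J_s-J_{N,s}\le C(s+1/N).$$
Now apply (a) and (b) to $Q_s$. □

**Lemma 2.** *Consider a sequence of $s$-feasible parameters, together with numbers $n\to\infty$ and $\epsilon$, such that*
$$\|P_n(V-V^o)\|_2^2=O(\epsilon),\qquad s=O(\epsilon),\qquad \epsilon e^{2sn}\to0 .$$
*Then $P_n\tilde V\to V^o$, $P_{n'}\tilde Q\to Q^o$ and $P_{n'}\tilde T\to T^o$ in $\mathcal H_2$.*

*Proof.* Lemma 1(c) and summation by parts give $\sum_k\min(1,sk)^2|V^o_k|^2\le Cs$. For $k<n$ we have
$$|\tilde V_k-V_k^o|\le e^{sn}\bigl(|V_k-V^o_k|+\min(1,sk)|V_k^o|\bigr).$$
This proves the first limit. Consequently, in $\mathcal L_2$,
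$$\begin{aligned}\tilde Q-Q^o&=\tilde V_{12}^+\bigl((I-P_n)\tilde V\bigr)\tilde V_{21}^++o(1),\\ \tilde T-T^o&=\tilde T_{12}\tilde V_{12}^+\bigl((I-P_n)\tilde V\bigr)\tilde V_{21}^+\tilde T_{21}+o(1).\end{aligned}\tag{1}$$
By A1, the factors multiplying $(I-P_n)\tilde V$ have Fourier coefficients that decay exponentially, uniformly in $s$. They therefore carry only $o(1)$ energy from lags at least $n$ to lags below $n'$. □

We will study sequences of $(N,s)$-designs with
$$N\to\infty,\qquad se^{2sN}\to0.\tag{2}$$
Considering $sN\le1$ and $sN>1$ separately shows that $(s+1/N)e^{2sN}\to0$. Thus Lemma 2 applies to these sequences, with $n=N$.

### 3.2. The Multiplier of the $\mathcal H_\infty$ Constraint

For a design, put
$$W=\sum_{k<N}e^{-2sk}\tilde V_kz^k,\qquad g=\tilde V_{21}W^*\tilde V_{12}.$$
As a function of $\tilde Q$, the truncated cost has derivative $2\ell(X)$ in the direction $X$, where $\ell(X)=\operatorname{Re}\int\operatorname{tr}(Xg)$. Note that $\|g\|_2\le C$ and $z^Ng\in\mathcal H_\infty$.

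**Lemma 3.** *There is an $N_0$ such that every $(N,s)$-design with $N\ge N_0$ has the following properties.*

(a) *There is a nonzero $Z\in\mathcal L_2$ such that, with $\lambda=|Z|_1$,*
$$h:=g+\tilde T_{21}Z\tilde T_{12}\in z\mathcal H_2,\qquad \operatorname{tr}(\tilde TZ)=\lambda\ \text{ a.e.},\qquad\|\lambda\|_2\le C.$$

(b) *There are matrix polynomials $v,w$ of degree at most $n$, where $N\le n\le N+C$, such that on the circle*
$$\tilde Tv=z^nw^*,\qquad |v|=|w|,\qquad c\lambda\le|v|^2\le C\lambda .$$
*In particular, $\|\tilde T\|=1$ a.e.*

*Proof.* We omit the tildes. The design minimizes $\ell$ over the feasible set. By the smoothing used in Lemma 1(c), the infimum over feasible elements of the disk algebra is also $\ell(Q)$. Since $X=0$ is strictly feasible, convex duality gives a matrix measure $Z$ with
$$\ell(X)+\operatorname{Re}\int\operatorname{tr}(T(X)\,dZ)-\int|dZ|_1\ge\ell(Q)\tag{3}$$
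for every $X$ in the disk algebra.

The part of (3) that is linear in $X$ must vanish. By the F. and M. Riesz theorem, $g\,dm+T_{21}\,dZ\,T_{12}=h\,dm$ with $h\in z\mathcal H_1$. Deleting the singular part of $Z$ preserves this identity. It also preserves (3), because $\|T_{11}\|_\infty<1$. We may therefore take $Z\in\mathcal L_1$.

Setting $X=0$ in (3) now gives $(1-\gamma_0)\int\lambda\le-\ell(Q)\le C$, and
$$\operatorname{Re}\int\operatorname{tr}(TZ)=\operatorname{Re}\int\operatorname{tr}(T_{11}Z)-\ell(Q)\ge\int\lambda .$$
Hence $\operatorname{tr}(TZ)=\lambda$ a.e. A singular value decomposition of $Z$ then shows that $T^*TZ=Z=ZTT^*$.

We next recover all four blocks of $Z$ from $T_{21}ZT_{12}$. Define
$$\Pi_r=I-T_{21}^+T_{21},\qquad R_r=(I-\Pi_rT_{11}^*T_{11}\Pi_r)^{-1}\Pi_rT_{11}^*,$$
$$\Pi_l=I-T_{12}T_{12}^+,\qquad R_l=T_{11}^*\Pi_l(I-\Pi_lT_{11}T_{11}^*\Pi_l)^{-1}.$$
Since $T\Pi_r=T_{11}\Pi_r$, the equation $\Pi_rZ=\Pi_rT^*TZ$ gives $\Pi_rZ=R_rT(I-\Pi_r)Z$. Similarly, $Z\Pi_l=Z(I-\Pi_l)TR_l$. Therefore
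$$Z=(I+R_rT)\,T_{21}^+\,(h-g)\,T_{12}^+\,(I+TR_l).\tag{4}$$

The matrices $R_r,R_l,T_{21}^+,T_{12}^+$ extend to rational functions of bounded degree. For $s_0$ small, they are uniformly bounded on a fixed annulus around the circle. Let $b$ be the product of four scalar Blaschke products that cancel their respective poles in the disk. Its degree $n_b$ is bounded, and its zeros lie in a fixed compact subset of the disk. By (4), $z^NbZ\in\mathcal H_1$.

Separating $g$ and $h$ in (4) also gives $\lambda=f_1+\bar bf_2$, where $\|f_1\|_2\le C$ and $f_2\in\mathcal H_1$. We have $\int|f_2|\le\int\lambda+\int|f_1|\le C$. Hence the negative Fourier coefficients of $\bar bf_2$ decay exponentially, uniformly in $N$ and $s$. Since $\lambda$ is real, $\|\lambda\|_2\le C$.

If $Z=0$, then $g\in z\mathcal H_2$, so the design minimizes the truncated cost without any constraint. This gives $J_{N,s}\le J(Q_*)$, which contradicts Lemma 1(c) for large $N$. Part (a) follows.

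Write $b=z^{n_b}\bar d/d$, where $d$ is a polynomial with $c\le|d|\le C$ on the closed disk. With $n=N+n_b$, the function $Y=z^n|d|^2Z=d^2z^NbZ$ belongs to $\mathcal H_1$. Sarason's theorem [9] states that a matrix function $Y\in\mathcal H_1$ factors as $Y=vw$, with $v,w\in\mathcal H_2$ and $|v|^2=|w|^2=|Y|_1$ a.e. Rectangular matrices are handled by padding with zeros.

Now $\operatorname{tr}(wTv)=z^n|v|\,|w|$. Equality in the Cauchy–Schwarz inequality gives $Tv=z^nw^*$ and $wT=z^nv^*$. The left sides are analytic, so $v$ and $w$ are polynomials of degree at most $n$. □

The next lemma shows that strict complementarity holds automatically.

**Lemma 4.** *Under (2), every weak $\mathcal L_2$ limit point $\lambda^o$ of $\lambda$ is nonzero, and $\{\lambda^o=0\}=E$ up to a null set.*

*Proof.* Lemma 2 gives $g\to g^o=V_{21}V^{o*}V_{12}$ strongly and $\tilde Q\to Q^o$ weakly. Along a subsequence, $Z\to Z^o$ weakly. Then $|Z^o|_1\le\lambda^o$ and $h^o=g^o+T_{21}Z^oT_{12}\in z\mathcal H_2$. Passing to the limit in
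$$\int\lambda=\int\operatorname{tr}(\tilde T_{11}Z)-\int\operatorname{tr}(\tilde Qg)$$
gives $\int\lambda^o=\int\operatorname{tr}(T^oZ^o)\le\int\sigma\lambda^o$. Thus $\lambda^o=0$ on $E$. If $\lambda^o$ vanished identically, $Q^o$ would be an unconstrained minimizer, contrary to A3.

On $\{\lambda^o=0\}$ we have $g^o=h^o$, that is,
$$Q^{o*}=(V_{21}V_{21}^*)^{-1}(h^o-V_{21}V_{11}^*V_{12})(V_{12}^*V_{12})^{-1}.$$
The entries on the right are of bounded type, meaning that they are quotients of $\mathcal H_\infty$ functions. Consequently $\det(I-T^{o*}T^o)$ agrees on $\{\lambda^o=0\}$ with a function of bounded type. That function is nonzero on $E$, and hence is nonzero almost everywhere. Therefore $\sigma<1$ a.e. on $\{\lambda^o=0\}$. □

### 3.3. Handling the Slack Frequencies

The multiplier tends to zero on $E$. We will show that it does not do so exponentially fast. The next lemma explains why this is enough.

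**Lemma 5.** *Let $p=p_N$ be polynomials of degree $O(N)$, without zeros in the open disk, such that $\|p\|_2=O(1)$ and $\log|p(0)|=o(N)$. Let $K/N\to\eta\in(0,\infty)$. For every measurable set $\Omega$ and every $\epsilon>0$, the space $p\mathcal P_K$ has a subspace of dimension at least $Km(\Omega)-o(N)$ on which*
$$\|1_{\Omega^c}f\|_2\le\epsilon\|f\|_2.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $p\mathcal P_K$. For an orthonormal basis $(f_j)$ of this space, put $\rho=K^{-1}\sum|f_j|^2$. Then $\int\rho=1$ and $\rho\le(K+\deg p)/K=O(1)$.

Let $\Phi=\prod(z-\zeta_i)$ be the monic orthogonal polynomial of degree $K$ for the weight $|p|^2$. The contraction $S=\Pi z\Pi$ acts as multiplication by $z$ modulo $\Phi$. Its eigenvalues are thus the $\zeta_i$, and $|\zeta_i|\le1$.

The polynomial $q=p\prod(1-\bar\zeta_iz)$ has no zeros in the open disk. It satisfies $q(0)=p(0)$ and $\|q\|_2=\|p\Phi\|_2\le\|p\|_2$. Hence $\int\log^+|q|=O(1)$ and $\int\log|q|=o(N)$, so $\log|q|$ is $o(N)$ in $\mathcal L_1$. The same is true of $\log|p|$. The Fourier coefficients of $\log|q/p|$ now give
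$$\operatorname{tr}S^j=\sum_i\zeta_i^j=o(N)\qquad\text{for each fixed } j\ge1 .$$
The contractions $S^j$ and $\Pi z^j\Pi$ agree on $p\mathcal P_{K-j}$, so their traces differ by at most $2j$. Thus $\int z^j\rho\to0$, and $\rho\to1$ weak-star in $\mathcal L_\infty$.

It follows that $A=\Pi1_\Omega\Pi$ has trace $Km(\Omega)+o(N)$. Also,
$$\operatorname{tr}(A-A^2)=\|(I-\Pi)1_\Omega\Pi\|_{HS}^2=o(N).$$
To see this, approximate $1_\Omega$ in $\mathcal L_2$ by a trigonometric polynomial $\varphi$. The operator $(I-\Pi)\varphi\Pi$ has bounded rank, while $\|(1_\Omega-\varphi)\Pi\|_{HS}^2\le K\|\rho\|_\infty\|1_\Omega-\varphi\|_2^2$.

The eigenvalues of $A$ below $1-\epsilon^2$ therefore contribute $o(N)$ to its trace. The remaining eigenvectors span the required subspace. □

Return to Lemma 3. By the Fejér–Riesz theorem, $|v|=|p|$ on the circle, where
$$p=p(0)\prod_{i=1}^n(1-\bar\zeta_iz),\qquad p(0)>0,\quad|\zeta_i|\le1.$$
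The functions $X_1=v/p$ and $X_2=w/p$ belong to $\mathcal H_\infty$ and have Frobenius norm 1 on the circle. Moreover,
$$B:=z^n\bar p/p=\operatorname{tr}(X_2\tilde TX_1)\tag{5}$$
is a finite Blaschke product, whose zeros are the $\zeta_i$ in the open disk.

**Lemma 6.** *Under (2), $\log p(0)=o(N)$. Also, $\int\varphi|B'|\le N\int\varphi+o(N)$ for every continuous $\varphi\ge0$.*

*Proof.* Put $G_N=(2/n)\log(p/p(0))$ and
$$F_N=1-zG_N'=\frac1n\sum_{i=1}^n\frac{1+\bar\zeta_iz}{1-\bar\zeta_iz}.$$
This function has positive real part. Its Herglotz measure $\nu_N$ is a probability measure with absolutely continuous part $n^{-1}|B'|\,dm$.

It suffices to consider subsequences along which $\nu_N\to\nu$ and $\lambda\to\lambda^o$ weakly, and $(2/n)\log p(0)\to\beta\in[-\infty,0]$. Then $F_N$ converges locally uniformly to the Herglotz transform $F$ of $\nu$. The $k$th coefficient of $G_N$ has modulus at most $2/k$, so $G_N\to G$ in $\mathcal H_2$, where $zG'=1-F$ and $G(0)=0$. We must prove that $F\equiv1$ and $\beta=0$.

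*Step 1: $\operatorname{Re}F\ge1$ a.e. on $E$.* Put $q=\operatorname{tr}(X_2T^oX_1)$, so that $|q|\le\sigma$. By (5), analyticity and Lemma 2,
$$\|P_{N'}(B-q)\|_2\le\|P_{N'}(\tilde T-T^o)\|_2\to0.$$
Hence $[B-q]_{N'}$ and its adjoint are negligible.

Fix $t<1$, a compact set $\Omega\subset\{\sigma\le t\}$, and a small $\epsilon>0$. Lemma 5, with the polynomial 1, gives a subspace $\mathcal F\subset\mathcal P_{N'}$ of dimension at least $Nm(\Omega)-o(N)$ on which
$$\|1_{\Omega^c}f\|_2\le\epsilon\|f\|_2,\qquad\|P_{N'}(\bar Bf)\|_2\le(t+2\epsilon)\|f\|_2.$$
Let $P_+$ be the projection onto $\mathcal H_2$. Then $\Pi=P_+-BP_+\bar B$ is the projection onto $\mathcal H_2\ominus B\mathcal H_2$. For $f\in\mathcal F$,
$$\|\Pi f\|_2^2=\|f\|_2^2-\|P_{N'}(\bar Bf)\|_2^2\ge c_t^2\|f\|_2^2,$$
where $c_t>0$ depends only on $t$.

Choose a trigonometric polynomial $\varphi$ with $|\varphi|\le1$, with $|\varphi-1|\le\epsilon$ on $\Omega$, and with $\int|\varphi|^2d\nu\le\nu(\Omega)+\epsilon$. The commutator of $\varphi$ and $\Pi$ has rank bounded independently of $N$. Thus, on a subspace of $\mathcal F$ of bounded codimension,
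$$\|\varphi\Pi f-\Pi f\|_2=\|\Pi((\varphi-1)f)\|_2\le(3\epsilon/c_t)\|\Pi f\|_2.$$
On the circle, the diagonal of the reproducing kernel of $\mathcal H_2\ominus B\mathcal H_2$ is $|B'|$. Since $\Pi$ is injective on $\mathcal F$,
$$n\int|\varphi|^2d\nu_N\ge\int|\varphi|^2|B'|=\|\varphi\Pi\|_{HS}^2\ge(1-3\epsilon/c_t)^2\bigl(Nm(\Omega)-o(N)\bigr).$$
Let $N\to\infty$ and then $\epsilon\to0$. We obtain $\nu(\Omega)\ge m(\Omega)$, so $\nu\ge m$ on $E$ by regularity. Fatou's theorem gives the claim.

*Step 2: $F$ is real a.e. off $E$.* The functions $n^{-1}\log|p|^2$ converge in measure to $u=\beta+\operatorname{Re}G$. Since $\|p\|_2\le C$, we have $u\le0$. On $\{u<0\}$, the functions $\lambda$ tend to zero in measure and are bounded in $\mathcal L_2$, so $\lambda^o=0$ there. Lemma 4 now shows that $m(E^c)>0$, that $\beta$ is finite, and that
$$\operatorname{Re}G=-\beta\quad\text{a.e. on }E^c.\tag{6}$$

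Both $G$ and $G'=(1-F)/z$ have finite nontangential limits a.e. By Egorov's theorem, almost all of $E^c$ is covered by countably many sets on which (6) holds and on which the convergence of $G'$, in Stolz angles of a fixed aperture, is uniform.

Let distinct points $\xi_j$ tend to $\xi$ within one such set. Join $\xi$ to $\xi_j$ by two segments of length $O(|\xi_j-\xi|)$ that meet at a point common to their Stolz angles. Along this path $G'=G'(\xi)+o(1)$. Therefore
$$G(\xi_j)-G(\xi)=(G'(\xi)+o(1))(\xi_j-\xi).$$
The left side is imaginary, so $\xi G'(\xi)$ is real. Each of the sets has only countably many isolated points, which proves the claim.

*Step 3: $F$ is constant.* The bounded analytic function $\omega=(1-F)/(1+F)$ vanishes at 0. By Steps 1 and 2, its boundary values lie a.e. in
$$\mathcal K=\{\xi:|\xi+\tfrac12|\le\tfrac12\}\cup[0,1].$$
This compact set has connected complement, so it is polynomially convex. The maximum principle, applied to polynomials in $\omega$, shows that $\omega$ maps the disk into $\mathcal K$. But 0 is not an interior point of $\mathcal K$. By the open mapping theorem, $\omega\equiv0$.

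Thus $F\equiv1$, $\nu=m$ and $G\equiv0$. Finally, (6) gives $\beta=0$. □

### 3.4. The Echo and the Accuracy of the Designs

**Theorem 1.** *Assume A1–A4. For every sequence of designs satisfying (2) and every $\eta>0$,*
$$\liminf\sum_{N'\le k<(1+\eta)N}e^{2sk}|T_k|^2\ \ge\ \int(1-\sigma^2)^2.\tag{7}$$
*Moreover, eventually along the sequence,*
$$e(Q)\ge c\,e^{-2s(1+\eta)N}-C/N.\tag{8}$$

*Proof.* We may take $\eta<1/2$. If $\xi$ is a uniformly distributed complex unit vector, its component along a top right singular vector of $v$ gives $\mathbb E\log|v\xi|\ge\log|v|-C$ pointwise. Hence some constant unit vector $\xi$ satisfies
$$\int\log|v\xi|\ge\int\log|v|-C.$$
Put $v_1=v\xi$. By Lemma 6, the Fejér–Riesz factor of $|v_1|^2$ satisfies the hypotheses of Lemma 5. Since $\tilde T$ is a contraction and $|\tilde Tv|=|v|$, we also have $|\tilde Tv_1|=|v_1|$.

Let $M=\lfloor(1+\eta)N\rfloor$. For $x\in v_1\mathcal P_{M-n}$, both $x$ and $\tilde Tx$ are polynomials of degree less than $M$. Thus $\|[\tilde T]_Mx\|_2=\|x\|_2$.

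Fix $t<1$ and put $\Omega=\{\sigma\le t\}$. For any $\epsilon>0$, Lemma 5 gives a space of such vectors $x$, of dimension at least $\eta Nm(\Omega)-o(N)$, on which $\|1_{\Omega^c}x\|_2\le\epsilon\|x\|_2$. Define
$$\Delta=(P_M-P_{N'})\tilde T,\quad\Gamma=[\Delta]_M,\quad P=P_{M-N'},\quad\hat P=P_M-P,\quad a=1_\Omega T^o.$$
For large $N$ we have $\Gamma=\hat P\Gamma P$. By Lemma 2, $[\tilde T]_M-[T^o]_M-\Gamma$ is negligible. So are $Pa\hat P$ and $\hat PaP$. After discarding a further $o(N)$ dimensions, we therefore have
$$\|(PaP+\hat Pa\hat P+\Gamma)x\|_2\ge(1-2\epsilon)\|x\|_2.\tag{9}$$

Fix $0<\kappa<1-t^2$. If $\|\Gamma x\|_2\le\kappa\|Px\|_2$, the left side of (9) is at most $\|x\|_2$ times
$$\left\|\begin{pmatrix}t&0\\ \kappa&t\end{pmatrix}\right\|=\frac{\kappa+\sqrt{\kappa^2+4t^2}}2<1.$$
For small $\epsilon$, this is incompatible with (9) unless $x=0$.

Let $r(\kappa)$ be the number of singular values of $\Gamma$ above $\kappa$. The inequality $\|\Gamma x\|_2\le\kappa\|Px\|_2$ holds on a subspace of codimension $r(\kappa)$. Hence $r(\kappa)\ge\eta Nm(\Omega)-o(N)$. Letting $t$ increase to $\sqrt{1-\kappa}$ gives
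$$\liminf\frac{r(\kappa)}{\eta N}\ge m\{1-\sigma^2>\kappa\}.$$
On the other hand,
$$\int_0^\infty2\kappa\,r(\kappa)\,d\kappa=\|\Gamma\|_{HS}^2\le(M-N')\|\Delta\|_2^2.$$
Since $M-N'\sim\eta N$, Fatou's lemma proves (7).

Apply (7) with $\eta/2$. By (1), with $n=N$, and the exponential decay of the filters there,
$$\sum_{N\le k<(1+\eta)N}|\tilde V_k|^2\ge c$$
eventually. Thus $\|(I-P_N)V\|_2^2\ge ce^{-2s(1+\eta)N}$, and Lemma 1(c) gives (8). □

For a scalar channel, the contribution of the whole tail can be computed.

**Theorem 2.** *Assume A1–A4, and suppose that $T$ is scalar. Put $\psi=|V_{12}|^2|V_{21}|^2/|T_{12}T_{21}|^2$. For every sequence of designs with $N\to\infty$ and $sN\to\tau\in[0,\infty)$,*
$$e(Q)\longrightarrow\int_E\psi\,\frac{(1-\sigma^2)^2}{e^{2\tau}-\sigma^2}.\tag{10}$$

*Proof.* Condition (2) holds. By Lemma 2, $T\to T^o$ and $V\to V^o$ weakly. Therefore
$$e(Q)=\|V-V^o\|_2^2+o(1)=\int\psi|T-T^o|^2+o(1).$$
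By Lemma 3 and (5), $\tilde T$ is an inner divisor of $B$. It is thus a finite Blaschke product, with $|\tilde T'|\le|B'|$ on the circle.

For a constant $a$ with $|a|<1$, put
$$U=\frac{\tilde T-a}{1-\bar a\tilde T},\qquad U^o=\frac{T^o-a}{1-\bar aT^o}.$$
The difference $U-U^o$ is $\tilde T-T^o$ times a uniformly bounded analytic function, so $P_{N'}U\to U^o$. Also, $|U'|-|\tilde T'|$ is the angular derivative of the bounded function $-2\arg(1-\bar a\tilde T)$. For a fixed polynomial $\varphi$, integration by parts and Lemma 6 give
$$\sum_kk|(\varphi U)_k|^2=\int|\varphi|^2|U'|+O(1)\le N\|\varphi\|_2^2+o(N).$$
Use $\|\varphi U\|_2=\|\varphi\|_2$ and the identity $|x-1|=(x-1)+2(1-x)_+$. They yield
$$\limsup\sum_k|k/N-1|\,|(\varphi U)_k|^2\le2\|\varphi U^o\|_2^2.$$
Write $U_s(z)=U(e^{-s}z)$. Since $|e^{-sk}-e^{-sN}|^2\le sN|k/N-1|$, we obtain
$$\limsup\int|\varphi|^2|U_s-e^{-\tau}U|^2\le2\tau\int|\varphi|^2|U^o|^2.\tag{11}$$
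By approximation in $\mathcal L_1$, the weight $|\varphi|^2$ may be replaced by any indicator function.

Fix $t<1$ and $\epsilon>0$. Partition $\{\sigma\le t\}$ into finitely many sets $\Omega$, each with a constant $a$ such that $|a|\le t$ and $|U^o|\le\epsilon$ on $\Omega$. The constants implicit in $O(\epsilon)$ below may depend on $t$ and $\tau$.

We have $T=(U_s+a)/(1+\bar aU_s)$. By (11), the distance in $\mathcal L_2(\Omega)$ from $T-T^o$ to
$$\frac{(1-|a|^2)e^{-\tau}U}{1+\bar ae^{-\tau}U}$$
has upper limit $O(\epsilon)\,m(\Omega)^{1/2}$. As $|U|=1$, the squared modulus of this function is
$$\frac{(1-|a|^2)^2}{e^{2\tau}-|a|^2}\ \operatorname{Re}\frac{1-\bar ae^{-\tau}U}{1+\bar ae^{-\tau}U}.$$
The last quotient is analytic and uniformly bounded. It converges weak-star to the same quotient with $U^o$ in place of $U$, which is $1+O(\epsilon)$ on $\Omega$.

Summing over the partition and letting $\epsilon\to0$ gives the claimed limit on $\{\sigma\le t\}$. On the complement, weak convergence and $|T|\le1$ give
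$$\limsup\int_{\{\sigma>t\}}\psi|T-T^o|^2\le C(1-t^2).$$
Let $t\to1$. □

We can now state the main result.

**Theorem 3.** *Assume A1–A4. Put $s_N=(\log N)/(2N)$ and $e_N^*=J_{s_N}-J^o$.*

(a) *For large $N$,*
$$c\,\frac{\log N}N\le e_N^*\le C\,\frac{\log N}N.$$
*Every $(N,s)$-design has $e(Q)\ge(1-o(1))e_N^*$, uniformly in $s\in[0,s_0]$ and in the choice of design. Every $(N,s_N)$-design has $e(Q)=(1+o(1))e_N^*$.*

(b) *For fixed $0\le\alpha<1$, every sequence of $(N,\alpha s_N)$-designs has $e(Q)=N^{-\alpha+o(1)}$.*

(c) *Let $\epsilon$ be sufficiently small. If a rational $(N,s)$-design with $N\ge N_0$ has $e(Q)\le\epsilon$, then its controller has order at least $c\,\epsilon^{-1}\log(1/\epsilon)$.*

*Proof.* The bounds on $e_N^*$ follow from Lemma 1(b). Since $e^{-2s_NN}=1/N$, Lemma 1(d) gives $e_N^*\le e(Q)\le e_N^*+C/N$ when $s=s_N$.

Fix $\alpha<1$. If $s\ge\alpha s_N$, Lemma 1(b) gives
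$$e(Q)\ge J_{\alpha s_N}-J^o\ge(1-C(1-\alpha))\,e_N^*.$$
Every sequence with $s\le\alpha s_N$ satisfies (2). Choose $\eta>0$ with $\alpha(1+\eta)<1$. By (8), such a sequence eventually has $e(Q)\ge cN^{-\alpha(1+\eta)}$, which exceeds $e_N^*$. As the sequence is arbitrary, this bound is uniform. Letting $\alpha\to1$ proves (a). Letting $\eta\to0$ and using Lemma 1(d) proves (b).

For (c), take any sequence of such designs with $\epsilon\to0$. Lemma 1(b) gives $s\le C_1\epsilon$ for a constant $C_1$. Put
$$L=\left\lfloor\frac{\log(1/\epsilon)}{4C_1\epsilon}\right\rfloor.$$
Then $\epsilon e^{2sL}\le\sqrt\epsilon$. Lemmas 1(a) and 2 give $P_{L'}\tilde T\to T^o$, and hence $\chi_{L'}*\tilde T\to T^o$ in $\mathcal L_2$.

Let $D$ be the McMillan degree of $T$. The real or imaginary part of an entry of $\tilde T$ is either constant or takes each value at most $2D$ times on the circle. Its values lie in $[-1,1]$, so its total variation is at most $4D$. Therefore $\int\|\tilde T-\chi_{L'}*\tilde T\|\le CD/L$. Since $\|\tilde T\|=1$ by Lemma 3,
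$$0<\int(1-\sigma)\le\int\|\tilde T-T^o\|\le CD/L+o(1).$$
Thus $D\ge cL$. Finally, $D$ is at most the sum of the plant order and the controller order. □

**Remark 1.** Let $s\to0$. The bias is of order $s$, so the matching tolerance in [13, Lemma 2] is $\epsilon$ of order $s$. That lemma requires $\delta^{2N}\le c\,\epsilon^2(1-\delta^2)$. It therefore prescribes $N\sim3N_s$, where
$$N_s=\frac{\log(1/s)}{2s}.$$
By Lemma 1(d), $N\ge N_s$ already gives $e(Q)=O(s)$. Conversely, if $N\to\infty$ and $N\le\alpha N_s$ with $\alpha<1$, then (2) holds. Applying (8) separately for $N\le1/s$ and $N>1/s$ gives $e(Q)/s\to\infty$. The factor three is thus exactly what can be saved.

**Remark 2.** The logarithm is caused by keeping the optimal head unchanged. Applying the smoothing of Lemma 1(c) to an $(N,0)$-design gives a feasible polynomial $Q$ of degree less than $N$ with $e(Q)=O(1/N)$. By Theorem 3, for large $N$ this is better than every design of horizon $N$.

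## 4. A Simple Example

Consider the first-order plant
$$\zeta_\infty=u,\qquad\zeta_2=u-fw_2,\qquad y=w_\infty+w_2,\qquad f(z)=0.55\,(1+z).$$
Here $Q$ is the controller itself, $T=Q$ and $V=Q-f$. Assumptions A1 and A2 are immediate, and A3 holds because $\|f\|_\infty=1.1$.

The optimum $Q^o$ is the projection of $f$ onto a convex set containing zero. Hence $\int\sigma^2\le\|f\|_2^2=0.605$, which proves A4. The feasible controller $(1+z)/2$ shows that $J^o\le0.005$.

In (10) we have $\psi=1$. The function $x\mapsto x^2/(e^{2\tau}-1+x)$ is increasing and convex for $x>0$. By Jensen's inequality, designs with $\delta^N\to e^{-\tau}$ satisfy
$$\lim e(Q)\ge\frac{0.395^2}{e^{2\tau}-0.605}.$$
For $\delta=1$, the values of the convex programs converge to $J^o$, while the true costs converge to at least $80J^o$. For $\delta=1-1/N$, the true costs still converge to more than $5J^o$.

Assumption A4 cannot be dropped from Theorem 3. If $f$ is replaced by the constant 2, then A1–A3 hold, but every design equals $Q^o=1$.

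## 5. Conclusions

Under A1–A4, the tail estimate of [13] reflects a real feature of the designs. When $\delta$ is close enough to 1 for (2) to hold, exact optimization of $N$ coefficients forces an echo just beyond the horizon, whatever tail is used. Balancing this echo against the bias gives the asymptotically optimal radius $\delta=N^{-1/(2N)}$ and an error of order $\log N/N$. For horizons of at least $N_0$, high controller order is also unavoidable at high accuracy.

Our echo theorem concerns exact minimizers of the truncated problem. We have not determined how much suboptimality in the head is needed to remove the echo.
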